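# Selection of Weighted Analytic Centers by a Relaxed Interior Proximal Method for Skew-Symmetric Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which solution of a variational inequality on a polytope is found by the iteration $x^{k+1}=(1-t_k)x^k+t_kh(x^k)$, where $h$ is the marginal mapping of the interior-quadratic distance and the steps are square summable but not summable. We treat nonzero skew-symmetric affine mappings that have an interior solution and satisfy a nondegeneracy condition, with interior starting points that are not solutions. We first show that the iterates approach the solution set and stay away from the boundary. Their only possible limits are certain weighted analytic centers of the solution set. In rank two they converge to one explicit center, which depends neither on the starting point nor on the parameters of the method. Finally, we construct a zero-sum game of rank four for which they fail to converge from an open set of starting points.

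**Key words:** Variational inequalities, interior-quadratic function, marginal mapping, analytic center, zero-sum games, averaging.

**2020 AMS Mathematics Subject Classification:** 65K15, 90C33, 91A26

## 1 Introduction

Let $C:=\{x\in\mathbb R^n: Ax\le b\}$ be a bounded polyhedron, where $A$ is a $p\times n$ matrix and $\operatorname{int}C=\{x:Ax<b\}$ is nonempty. Let $F:C\to\mathbb R^n$ be monotone and Lipschitz. We consider the problem of finding $x^*\in C$ such that

$$\langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in C, \tag{VI}$$

and denote its solution set by $S$.

Put $l(x):=b-Ax$ and fix $\mu\in(0,1)$ and $c>0$. Building on the second order homogeneous kernels of [4], Anh [1] introduced the interior-quadratic function

$$D(y,x):=\frac12\|l(y)-l(x)\|^2+\mu\sum_{i=1}^p l_i(x)\Big(l_i(y)\log\frac{l_i(y)}{l_i(x)}-l_i(y)+l_i(x)\Big)$$

and the marginal mapping

$$h(x):=\operatorname{argmin}\{c\langle F(x),y\rangle+D(y,x):\ y\in C\}.$$

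He observed that iterating $h$ fails in general, and added an extragradient step. The resulting method is Fejér monotone [1, Lemma 2.6]. Hence, if it starts near a solution, it also ends near that solution.

In this paper we keep $h$ and relax it instead:

$$x^{k+1}=(1-t_k)x^k+t_kh(x^k),\qquad t_k\in(0,1],\quad \sum t_k=\infty,\quad\sum t_k^2<\infty. \tag{1.1}$$

*When the solution is not unique, which solution does (1.1) find?* We study this question for $F(x)=M(x-x^\circ)$, where $M=-M^T\ne0$ and $x^\circ\in\operatorname{int}C$. This class contains the matrix games with a completely mixed equilibrium. We assume that certain eigenvectors have no zero entry, and that $x^0\in\operatorname{int}C\setminus S$. The answer is as follows.

- The distance from $x^k$ to $S$ has exact order $(t_0+\dots+t_k)^{-1/2}$, and all cluster points lie in $\operatorname{int}C$.
- A limit must maximize $\sum_i\omega_i\log l_i(x)$ over $S$, where $\omega$ is a convex combination of weight vectors obtained from the eigenvectors.
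- If $\operatorname{rank}M=2$, the sequence converges to one such center, the same for all $x^0$, $c$, $\mu$ and $\{t_k\}$.
- If $\operatorname{rank}M=4$, the sequence need not converge.

The reason is the asymmetry of $D$. The iterates rotate around $S$, and this rotation creates a logarithmic barrier weighted by the squared velocities of the slacks. The weights tend to zero but are not summable, so the starting point is forgotten. With two frequencies, two barriers can dominate in turn forever.

The descent argument behind (1.1) goes back to Fukushima [7] and to Wu, Florian and Marcotte [12]. Related dynamics for monotone games were analyzed in [9]. Relaxed best-response iterations were recently studied by Chen and Mazumdar [6] and by Harks [8], who also describes a convergence theorem of Hough. These results control a gap function or the distance to $S$, and identify the limit when the solution is unique. Analytic centers are known to be selected by barrier methods whose parameter is driven to zero [3, 10]. In (1.1), however, $c$ and $\mu$ are fixed and the relaxation has no anchor. The idea that noise or oscillation produces a drift along a set of minimizers appears in [2, 5] for gradient methods, and we use the classical method of averaging [11]. We know of no earlier selection or divergence theorem for (1.1).

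Section 2 contains the descent estimate that we need. Section 3 proves the selection theorem. Section 4 gives a matrix game with an explicit limit, and the example of divergence.

## 2 Preliminaries on the marginal mapping

Throughout, $K$ and $\kappa$ denote positive constants that may change from line to line and do not depend on the iteration index. We put $0\log0:=0$ and $A^+:=(A^TA)^{-1}A^T$. Quotients of vectors are taken componentwise. Define

$$\chi(r):=r-\log(1+r),\qquad \psi(\sigma,\xi):=\sigma(\sigma+\xi)\log\Big(1+\frac\xi\sigma\Big)-\sigma\xi=\xi^2\int_0^1\frac{(1-r)\sigma}{\sigma+r\xi}\,dr .$$

If $s=l(x)$ and $v=l(y)-l(x)$, then $D(y,x)=\frac12\|v\|^2+\mu\sum_i\psi(s_i,v_i)$. Since $0\le\psi(\sigma,\xi)\le\xi^2$, we have

$$\tfrac12\|v\|^2\le D(y,x)\le\tfrac32\|v\|^2. \tag{2.1}$$

Let $x\in\operatorname{int}C$. The function $\psi(\sigma,\cdot)$ has infinite slope at $-\sigma$, so $h(x)\in\operatorname{int}C$. By the implicit function theorem, $h$ is smooth when $F$ is smooth. From now on we write

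$$s:=l(x),\qquad v:=l(h(x))-l(x),\qquad \nu:=\frac{\mu}{1+\mu},\qquad e_i:=\nu s_i\chi(v_i/s_i)\ge0 .$$

The optimality condition for $h(x)$ is

$$cF(x)=A^Tu,\qquad u_i:=v_i+\mu s_i\log(1+v_i/s_i)=(1+\mu)(v_i-e_i). \tag{2.2}$$

The gap function $G(x):=\max_{y\in C}\{c\langle F(x),x-y\rangle-D(y,x)\}$ is bounded on $\operatorname{int}C$. By (2.2),

$$G(x)=\sum_i\Big(\frac{v_i^2}2+\mu s_i^2\chi(v_i/s_i)\Big)=\frac12\|v\|^2+(1+\mu)\langle e,s\rangle. \tag{2.3}$$

For $y\in C$, insert $x+\tau(y-x)$ in the definition of $G$, with $\tau=(G(x)/\sup G)^{1/2}$. Together with (2.1), this gives

$$\max_{y\in C}\langle F(x),x-y\rangle\le K\sqrt{G(x)}. \tag{2.4}$$

**Algorithm 2.1**

**Step 0.** *Choose $x^0\in\operatorname{int}C$ and steps $t_k$ as in (1.1). Set $k:=0$.*

**Step 1.** *Compute $y^k:=h(x^k)$. If $y^k=x^k$, stop.*

**Step 2.** *Set $x^{k+1}:=(1-t_k)x^k+t_ky^k$, increase $k$ by one and go to Step 1.*

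By (2.2), the algorithm stops exactly when $F(x^k)=0$. We write $G_k:=G(x^k)$ and $T_k:=1+t_0+\dots+t_{k-1}$. Then $\sum t_k/T_k=\infty$, whereas $\sum t_kT_k^{-1-\varepsilon}<\infty$ for every $\varepsilon>0$.

The decrease of $G$ rests on a scalar inequality.

**Lemma 2.2** *Let $\sigma>0$, $v>-\sigma$, $t\in[0,1]$, $\sigma':=\sigma+tv$ and $\xi\ge-\sigma'$. Put*

$$\pi:=\sigma\log(1+v/\sigma),\qquad \gamma:=\tfrac12v^2+\mu\sigma^2\chi(v/\sigma),\qquad R:=\psi(\sigma',\xi)-\psi(\sigma,v)-\pi(\xi-v).$$

*Then*

$$\mu R+\frac14(\xi-v)^2\ge\frac{\mu t}{144}\,\frac{\gamma^2}{\sigma^2+\gamma}.$$

**Proof.** For $\alpha>0$ let

$$H(\alpha):=\max_{\xi}\{\pi\xi-\psi(\alpha,\xi)\}=\pi^2\int_0^1(1-r)\exp(r\pi/\alpha)\,dr .$$

For $\alpha=\sigma$ the maximum is attained at $\xi=v$. Since $\pi/\sigma'\le\pi/\sigma$, we obtain $R\ge H(\sigma)-H(\sigma')\ge0$. This settles the case $v=0$.

*Case 1: $v>0$.* Here $\gamma\le v^2$. If $\xi<v/2$, then $\frac14(\xi-v)^2\ge\gamma/16$, which suffices. If $\xi\ge v/2$, convexity of $\psi(\sigma,\cdot)$ gives

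$$R\ge\psi(\sigma',\xi)-\psi(\sigma,\xi)=tv\xi^3\int_0^1\frac{r(1-r)\,dr}{(\sigma'+r\xi)(\sigma+r\xi)}.$$

The right side increases with $\xi$. Evaluating it at $\xi=v/2$, we get

$$R\ge\frac{tv^4}{72(\sigma+v)^2}\ge\frac{tv^4}{144(\sigma^2+v^2)}\ge\frac t{144}\frac{\gamma^2}{\sigma^2+\gamma}.$$

*Case 2: $v<0$.* Put $m:=-v/\sigma$, $\lambda:=-\log(1-m)$ and $\bar\chi:=\chi(-m)=\sum_{j\ge2}m^j/j$. We have $\sigma/\sigma'\ge1+tm$ and $1-\exp(-r\lambda tm)\ge tm(1-\exp(-r\lambda))$. Therefore

$$R\ge tm\sigma^2\lambda^2\int_0^1(1-r)\big(\exp(-r\lambda)-\exp(-2r\lambda)\big)dr=\frac{tm\sigma^2}2\Big(\bar\chi-\frac{m^2}2\Big)\ge\frac t3\sigma^2m^2\bar\chi .$$

On the other hand, $\gamma\le2\sigma^2\bar\chi$ and $2\bar\chi\le m^2/(1-m)$. Hence

$$\frac{\gamma^2}{\sigma^2+\gamma}\le2\sigma^2\bar\chi\,\frac{m^2}{1-m+m^2}\le\frac83\sigma^2m^2\bar\chi ,$$

and the claim follows. □

**Theorem 2.3** *Suppose that $F$ is monotone and Lipschitz on the polytope $C$, and that Algorithm 2.1 does not stop. Then*

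$$G_{k+1}\le(1+Kt_k^2)G_k-\kappa t_kG_k^2. \tag{2.5}$$

*Consequently $G_k\le K/T_k$, and every cluster point of $\{x^k\}$ solves (VI).*

**Proof.** Omit the index $k$, and mark the quantities at iteration $k+1$ with a prime. Then $s'=s+tv$. Monotonicity gives $\langle F(x')-F(x),x-y\rangle\le0$, and $(x'-y')-(x-y)=A^+(v'-v)$. By (2.2) and the Lipschitz condition,

$$c\langle F(x'),x'-y'\rangle\le\langle u,v'\rangle+Kt\|v\|\,\|v'-v\|.$$

Let $R_i$ and $\gamma_i$ be as in Lemma 2.2, with $(\sigma,v,\xi)=(s_i,v_i,v_i')$. Since $G(x)=\langle u,v\rangle-D(y,x)$, we obtain

$$\begin{aligned}G(x')-G(x)&\le-\tfrac12\|v'-v\|^2-\mu\sum_iR_i+Kt\|v\|\,\|v'-v\|\\&\le-\frac{\mu t}{144}\sum_i\frac{\gamma_i^2}{s_i^2+\gamma_i}+Kt^2\|v\|^2 .\end{aligned}$$

By (2.3) and the Cauchy–Schwarz inequality, the last sum is at least $G(x)^2/(\|s\|^2+G(x))$. The denominator is bounded, so (2.5) follows.

The numbers $H_k:=G_k/\prod_{q<k}(1+Kt_q^2)$ satisfy $H_{k+1}\le H_k-\kappa t_kH_k^2$, and hence $1/H_{k+1}\ge1/H_k+\kappa t_k$. The products are bounded, so $G_k\le K/T_k$. The last assertion follows from (2.4). □

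## 3 The limit of the relaxed interior proximal method

In this section we make two assumptions.

**(A1)** $F(x)=M(x-x^\circ)$, where $M=-M^T\neq0$ and $x^\circ\in\operatorname{int}C$.

**(A2)** The complex eigenvectors of the skew-symmetric $p\times p$ matrix $B:=(A^+)^TMA^+$ that belong to nonzero eigenvalues have no zero entry.

An eigenspace of dimension at least two contains a nonzero vector with a zero entry. So (A2) forces the nonzero eigenvalues to be simple. Let $\operatorname{rank}M=2m$, and choose unit eigenvectors $u^1,\dots,u^m$, one for each conjugate pair. Define

$$\omega^j:=\big(|u^j_1|^2,\dots,|u^j_p|^2\big),\qquad \omega_0:=\min_{i,j}\omega_i^j>0 .$$

If $m=1$, then $\omega_i^1$ is proportional to the squared norm of the $i$th row of $B$.

By skew-symmetry, $\langle F(x),x^\circ-x\rangle=0$. Since $x^\circ$ is interior, it follows that $S=\{x\in C:F(x)=0\}$.

**Definition 3.1** *For a vector $\omega$ with positive entries, the weighted analytic center $x(\omega)$ is the unique maximizer of $\sum_i\omega_i\log l_i(x)$ over $S$.*

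We work with the slacks. Put $s^\circ:=l(x^\circ)$ and $\Omega:=cB/(1+\mu)$. Let $W$ be the range of $B$, and let $N$ be its orthogonal complement in the range of $A$. Denote the orthogonal projectors onto these spaces by $P_W$ and $P_N$, and put $P:=P_W+P_N$. Define

$$w:=P_W(s-s^\circ),\qquad z:=s-w,\qquad V:=\|\Omega w\|^2 .$$

Then $l(S)=(s^\circ+N)\cap\mathbb R^p_+$. A positive point $s\in l(S)$ equals $l(x(\omega))$ exactly when $P_N(\omega/s)=0$.

Multiplying (2.2) by $(A^+)^T$ gives $v=-\Omega w+Pe$. Thus Algorithm 2.1 reads

$$w^{k+1}=w^k+t_k(-\Omega w^k+P_We^k),\qquad z^{k+1}=z^k+t_kP_Ne^k. \tag{3.1}$$

From (2.1) we have $G\le K\|F\|^2$. Taking $y=x^\circ-\delta F(x)/\|F(x)\|$ in (2.4), with a small fixed $\delta$, gives $\|F\|^2\le KG$. Hence, on $\operatorname{int}C$,

$$\kappa V\le G\le KV,\qquad \|v\|^2+\langle e,s\rangle\le KV. \tag{3.2}$$

Moreover, the inequality $\chi(r)\ge r^2/(2+2|r|)$ gives

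$$e_i\,(s_i+|v_i|)\ge\frac\nu2v_i^2. \tag{3.3}$$

For the rest of the section let $x^0\in\operatorname{int}C\setminus S$. The constants may now depend on the sequence $\{x^k\}$.

**Proposition 3.2** *Algorithm 2.1 does not stop, and $0<V_k\le K/T_k$ for all $k$.*

**Proof.** Suppose that $F(x^k)\ne0$ and $F(x^{k+1})=0$. Then $F(x^k)=-t_kM(y^k-x^k)$, so

$$0=c\langle F(x^k),x^k-y^k\rangle=G_k+D(y^k,x^k).$$

This is impossible because $y^k\neq x^k$. The upper bound follows from Theorem 2.3 and (3.2). □

Away from the boundary, this rate cannot be improved.

**Lemma 3.3** *If $\liminf_k\min_is_i^k>0$, then $V_k\ge\kappa/T_k$.*

**Proof.** We have

$$G(x)=\max_v\Big\{c\langle F(x),A^+v\rangle-\tfrac12\|v\|^2-\mu\sum_i\psi(l_i(x),v_i)\Big\},$$

where $v$ runs over the vectors in the range of $A$ with $v\ge-l(x)$. The maximizer is interior. The envelope theorem and skew-symmetry therefore give

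$$\langle\nabla G(x),h(x)-x\rangle=-\mu\sum_iv_i\,\partial_\sigma\psi(s_i,v_i).$$

By the integral formula for $\psi$, this is $O(\|v\|^4)$ along the sequence.

The iterates lie in a compact convex subset of $\operatorname{int}C$, on which the Hessian of $G$ is bounded. Hence $G_{k+1}\ge G_k(1-Kt_kG_k-Kt_k^2)$. For large $k$ this yields

$$1/G_{k+1}\le(1+2Kt_k^2)/G_k+2Kt_k,$$

and so $1/G_k\le KT_k$. □

We now average over the rotation. Let $\Omega u^j=\mathrm i\lambda_ju^j$, where $0<\lambda_1<\dots<\lambda_m$. Write $w=\sum_j(\alpha_ju^j+\bar\alpha_j\bar u^j)$, so that $V=2\sum_j\lambda_j^2|\alpha_j|^2$. Define

$$\omega(w):=\frac2V\sum_j\lambda_j^2|\alpha_j|^2\omega^j\in\operatorname{conv}\{\omega^1,\dots,\omega^m\}.$$

The quadratic form $(\Omega w)_i^2-V\omega_i(w)$ contains no monomial $|\alpha_j|^2$. Every other quadratic monomial in $\alpha,\bar\alpha$ rotates with a nonzero frequency under the flow $\dot w=-\Omega w$. Integrating these monomials gives a real quadratic form $Y_i$ such that

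$$\langle\nabla Y_i(w),-\Omega w\rangle=(\Omega w)_i^2-V\omega_i(w).$$

Also $v_i^2=(\Omega w)_i^2+O(V^{1/2}\|e\|)$. With (3.1) and (3.2), we obtain

$$t_k(v_i^k)^2=t_kV_k\,\omega_i(w^k)+Y_i(w^{k+1})-Y_i(w^k)+O\big(t_kV_k^{1/2}\|e^k\|+t_k^2V_k\big). \tag{3.4}$$

This relation holds arbitrarily close to the boundary. Put

$$\bar V_k:=\sup_{q\ge k}V_q,\qquad \Sigma(k,k'):=\sum_{k\le q<k'}t_qV_q .$$

**Lemma 3.4** *There is a sequence $\varepsilon_k\to0$ such that, for all $k<k'$ and all $i$,*

$$\sum_{k\le q<k'}t_q\|e^q\|\le K\big(\|s^{k'}-s^k\|+\Sigma(k,k')\big), \tag{3.5}$$

$$\sum_{k\le q<k'}t_q(v_i^q)^2\ge(\omega_0-\varepsilon_k)\Sigma(k,k')-K\bar V_k-K\bar V_k^{1/2}\|s^{k'}-s^k\|. \tag{3.6}$$

**Proof.** For every $\bar s\in l(S)$ we have $\langle\Omega w,s-\bar s\rangle=0$. Hence

$$\tfrac12\|s^{q+1}-\bar s\|^2-\tfrac12\|s^q-\bar s\|^2=t_q\langle e^q,s^q-\bar s\rangle+\tfrac12t_q^2\|v^q\|^2. \tag{3.7}$$

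Take $\bar s=s^\circ$ and sum over $q$. Since $\langle e,s^\circ\rangle\ge\kappa\|e\|$, (3.2) gives (3.5). To obtain (3.6), sum (3.4) and use (3.5). □

The next lemma says that the oscillation never becomes negligible.

**Lemma 3.5** $\ \sum_kt_kV_k=\infty$.

**Proof.** Suppose that $U_k:=\Sigma(k,\infty)$ is finite. Then $U_k>0$ and $U_k\to0$. By (3.5) and (3.1), $z^k$ converges, so $s^k$ converges to some $\bar s\in l(S)$. By Lemma 3.3, $\bar s$ has a zero entry, say $\bar s_i=0$.

Put $r_k:=\sup_{q\ge k}\|s^q-\bar s\|$. In the product $\langle e^q,s^q-\bar s\rangle$, the terms corresponding to zero entries of $\bar s$ are nonnegative. In the other terms, the entry of $e^q$ is $O(V_q)$ by (3.2). Thus the right side of (3.7) is at least $-Kt_qV_qr_q$. Summing from any index $q\ge k$ to infinity gives $r_k^2\le KU_kr_k$, that is, $r_k\le KU_k$.

Since $w^q=P_W(s^q-\bar s)$, it follows that $\bar V_k\le KU_k^2$, and that $s_i^q+|v_i^q|\le KU_k$ for $q\ge k$. By (3.3) and (3.5),

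$$\sum_{q\ge k}t_q(v_i^q)^2\le KU_k\sum_{q\ge k}t_q\|e^q\|\le KU_k^2 .$$

By (3.6), the same sum is at least $(\omega_0-\varepsilon_k)U_k-KU_k^2$. This is a contradiction for large $k$. □

**Lemma 3.6** *Every cluster point of $\{x^k\}$ lies in $\operatorname{int}C$.*

**Proof.** Suppose not. Among the cluster points of $\{s^k\}$, choose one whose set $J\neq\emptyset$ of zero entries is maximal under inclusion. Let $\rho(z)$ be the distance from $z$ to the affine space

$$\Lambda:=\{z'\in s^\circ+N:\ z'_i=0\ \ \forall i\in J\}.$$

Then $\liminf\rho(z^k)=0$. By maximality of $J$ and compactness, there is $\delta>0$ such that, for large $k$, the inequality $\rho(z^k)\le\delta$ implies $s_i^k\ge\delta$ for all $i\notin J$.

Let $0<\delta_1\le\delta$, and suppose that $\rho(z^k)\le\delta_1$ with $k$ large. Let $\hat z^k$ be the projection of $z^k$ onto $\Lambda$. By convexity of $\rho^2$, together with (3.1)–(3.3),

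$$\begin{aligned}\tfrac12\rho(z^{k+1})^2-\tfrac12\rho(z^k)^2&\ge t_k\langle e^k,z^k-\hat z^k\rangle\ \ge\ t_k\Big(\sum_{i\in J}e_i^kz_i^k-K\delta_1V_k\Big)\\&\ge t_k\Big(\frac\nu2\sum_{i\in J}(v_i^k)^2-KV_k^{1/2}\|e^k\|-K\delta_1V_k\Big).\end{aligned}$$

Here $K$ does not depend on $\delta_1$. Fix $\delta_1$ so that $K\delta_1\le\nu\omega_0/8$. If $\rho(z^q)\le\delta_1$ for $k\le q<k'$, then Lemma 3.4 gives

$$\tfrac12\rho(z^{k'})^2\ge\tfrac12\rho(z^k)^2+\frac{\nu\omega_0}4\Sigma(k,k')-o(1), \tag{3.8}$$

where $o(1)\to0$ as $k\to\infty$, uniformly in $k'$.

By Lemma 3.5 and (3.8), $\rho(z^k)>\delta_1$ infinitely often. The increments of $z^k$ tend to zero, so each later visit to $\{\rho\le\delta_1\}$ begins at the level $\delta_1-o(1)$. By (3.8), it stays above $\delta_1-o(1)$. Thus $\liminf\rho(z^k)\ge\delta_1$, a contradiction. □

We can now prove the main result.

**Theorem 3.7** *Suppose that (A1) and (A2) hold, and let Algorithm 2.1 start at $x^0\in\operatorname{int}C\setminus S$.*

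*(i) All cluster points of $\{x^k\}$ lie in $S\cap\operatorname{int}C$, and*

$$\kappa T_k^{-1/2}\le\operatorname{dist}(x^k,S)\le KT_k^{-1/2}.$$

*(ii) If $\{x^k\}$ converges, its limit is $x(\omega)$ for some $\omega\in\operatorname{conv}\{\omega^1,\dots,\omega^m\}$.*

*(iii) If $x(\omega^1)=\dots=x(\omega^m)=:x^*$, in particular if $\operatorname{rank}M=2$, then $x^k\to x^*$. Moreover, $\|x^k-x^*\|=O(T_k^{-\beta})$ for some $\beta>0$.*

**Proof.** By Lemma 3.6, the entries of $s^k$ and $z^k$ are bounded away from zero for large $k$. Thus $z^k\in l(S)$, and the distance from $s^k$ to $l(S)$ is $\|w^k\|$. Part (i) follows from Proposition 3.2 and Lemmas 3.3 and 3.6.

For large $k$ we now have $\|e^k\|=O(V_k)$ and

$$e_i^k=\frac{\nu(v_i^k)^2}{2z_i^k}+O(V_k^{3/2}).$$

Put $\tilde z^k:=z^k-\frac\nu2P_N\big(Y(w^k)/z^k\big)=z^k+O(V_k)$. By (3.1) and (3.4),

$$\tilde z^{k+1}=\tilde z^k+\frac\nu2t_kV_k\,P_N\Big(\frac{\omega(w^k)}{z^k}\Big)+O\big(t_kT_k^{-3/2}+t_k^2T_k^{-1}\big). \tag{3.9}$$

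The error terms are summable.

(ii) Let $s^k\to\bar s$. Then $\bar s$ is positive. Sum (3.9) up to $k$, and divide by $\Sigma(0,k)$, which tends to infinity. Along a subsequence, the resulting weighted averages of the vectors $\omega(w^q)$ converge to some $\omega\in\operatorname{conv}\{\omega^j\}$. We obtain $P_N(\omega/\bar s)=0$, so $\bar s=l(x(\omega))$.

(iii) Put $s^*:=l(x^*)$. Then $P_N(\omega/s^*)=0$ for every $\omega\in\operatorname{conv}\{\omega^j\}$. For such $\omega$ and for positive $z\in l(S)$,

$$\langle P_N(\omega/z),z-s^*\rangle=-\sum_i\omega_i\frac{(z_i-s_i^*)^2}{z_is_i^*}\le-\kappa\|z-s^*\|^2 .$$

Let $\Delta_k:=\|\tilde z^k-s^*\|^2$. By (3.9) and Lemma 3.3, for large $k$,

$$\Delta_{k+1}\le\Big(1-\frac{\kappa t_k}{T_k}\Big)\Delta_k+K\big(t_kT_k^{-3/2}+t_k^2T_k^{-1}\big).$$

Choose $0<2\beta<\min\{\kappa,1/2\}$, and multiply by $T_{k+1}^{2\beta}\le T_k^{2\beta}(1+2\beta t_k/T_k)$. The errors remain summable, so $T_k^{2\beta}\Delta_k$ is bounded. Since $\|w^k\|=O(T_k^{-1/2})$, the proof is complete. □

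**Remark 3.8** The vectors $\omega^j$ depend only on $A$ and $M$. So the point $x^*$ in (iii) does not depend on $x^0$, $c$, $\mu$ or $\{t_k\}$. Every other interior solution is a fixed point of $h$, yet every sufficiently small perturbation that takes it off $S$ leads to $x^*$.

In any rank, (ii) confines the possible limits to a smooth image of a simplex of dimension $m-1$. If $\dim S\ge m$, this image has measure zero in $S$.

## 4 Examples

We first specialize Theorem 3.7 to matrix games.

**Example 4.1** Consider the game $\min_\xi\max_\eta\xi^TH\eta$ over two simplices, and suppose that it has a completely mixed equilibrium. Eliminate one coordinate of each player, so that the slacks are the probabilities. Then

$$B=\begin{pmatrix}0&\tilde H\\-\tilde H^T&0\end{pmatrix},$$

where $\tilde H$ is obtained from $H$ by centering its rows and columns. Assume that $\tilde H\neq0$. Condition (A2) says that the nonzero singular values of $\tilde H$ are simple and that the corresponding singular vectors have no zero entry.

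For instance, take $H=(1,2,-3)^T(1,-1)$. The equilibria are

$$\xi=\tfrac13(1+5\tau,\ 1-4\tau,\ 1-\tau),\qquad\eta=(\tfrac12,\tfrac12),\qquad-\tfrac15\le\tau\le\tfrac14 .$$

The selected one maximizes $\log\xi_1+4\log\xi_2+9\log\xi_3$. This gives $140\tau^2-49\tau-10=0$, and hence $\tau=(49-\sqrt{8001})/280$. From every completely mixed starting point that is not an equilibrium,

$$\xi^k\to\xi^*\approx(0.093,\ 0.526,\ 0.381).$$

The uniform equilibrium has least norm and greatest entropy, and it is the unweighted analytic center. Nevertheless it is not selected.

The second example shows that rank two cannot be replaced by rank four in Theorem 3.7(iii). Let $x=(r,\xi_1,\xi_2,\eta_1,\eta_2)$ and

$$F(x):=(0,\ \eta_1,\ 2\eta_2,\ -\xi_1,\ -2\xi_2).$$

Define $C$ by the twenty inequalities

$$\ell_a(r)\pm\sqrt{\pi_{a1}}\,\zeta_1\pm\sqrt{\pi_{a2}}\,\zeta_2\ge0,\qquad a=1,\dots,5,$$

with all choices of signs and the data of Table 1. The left sides are the slacks $l_i(x)$.

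| $a$ | $\ell_a(r)$ | $\pi_{a1}$ | $\pi_{a2}$ | $(\zeta_1,\zeta_2)$ |
|---|---|---|---|---|
| 1 | $1-r$ | 3 | 1 | $(\xi_1,\xi_2)$ |
| 2 | $1+r$ | 1 | 3 | $(\xi_1,\xi_2)$ |
| 3 | $20(1-r)$ | 1 | 11 | $(\xi_1,\xi_2)$ |
| 4 | $20(1+r)$ | 11 | 1 | $(\xi_1,\xi_2)$ |
| 5 | $16$ | 16 | 16 | $(\eta_1,\eta_2)$ |

*Table 1. The constraints of the game.*

This is the zero-sum game with payoff $\xi_1\eta_1+2\xi_2\eta_2$, in which the first player also chooses $r$. Its solution set is the segment $\{|r|\le1,\ \xi=\eta=0\}$. We have

$$A^TA=\operatorname{diag}(3208,64,64,64,64),\qquad\lambda_j=\frac{jc}{64(1+\mu)}\quad(j=1,2).$$

The eigenvectors in (A2) have entries proportional to $\pm\sqrt{\pi_{aj}}$ in the first four groups, and to $\pm\mathrm i\sqrt{\pi_{5j}}$ in the last. So (A1) and (A2) hold, with $x^\circ=0$.

**Theorem 4.2** *For this game, for all $c>0$ and $\mu\in(0,1)$, and for every step sequence as in (1.1), there is a nonempty open set of starting points from which Algorithm 2.1 does not converge. For these starting points, the cluster points form a nondegenerate segment of $S$.*

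**Proof.** Write

$$w_j:=(\xi_j,\eta_j)=\|w_j\|(\cos\phi_j,\sin\phi_j),\qquad I_j:=\lambda_j^2\|w_j\|^2,\qquad E:=I_1+I_2=V/64 .$$

When $w_1,w_2\ne0$, put $\varrho:=\log(I_1/I_2)$ and $\sigma:=\tanh(\varrho/2)=(I_1-I_2)/E$. A dot denotes the corresponding component of $h(x)-x$, and $j':=3-j$. The estimates below are uniform for $|r|\le4/5$ and small $E$.

*Step 1: expansion of $h$.* The smooth mapping $h$ fixes the interior points of $S$, and it commutes with each reflection $w_j\mapsto-w_j$. So $\dot r$ is even in both $w_1$ and $w_2$, while $\dot w_j$ is odd in $w_j$ and even in $w_{j'}$. By (2.2),

$$\dot r=O(E),\qquad\dot w_j=\lambda_j(-\eta_j,\xi_j)+O(\|w_j\|E).$$

Write a slack of group $a$ as $s_i=\ell_a+\delta_i$, where $\delta_i=\delta_{i1}+\delta_{i2}$ and $\delta_{ij}=\pm\sqrt{\pi_{aj}}\,\zeta_j$. Then (2.2) gives

$$3208\,\dot r=\sum_i\ell_a'e_i,\qquad64\langle w_j,\dot w_j\rangle=\sum_i\delta_{ij}e_i,$$

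where

$$\frac{e_i}\nu=\frac{\dot\delta_i^2}{2\ell_a}+\frac{\ell_a'\dot r\dot\delta_i}{\ell_a}-\frac{\delta_i\dot\delta_i^2}{2\ell_a^2}-\frac{\dot\delta_i^3}{3\ell_a^2}+O(E^2).$$

Sum over the signs, and bound the Taylor remainders using the parities above. We obtain

$$3208\,\dot r=2\nu\sum_a\frac{\ell_a'}{\ell_a}\big(\pi_{a1}\dot\zeta_1^2+\pi_{a2}\dot\zeta_2^2\big)+O(E^2), \tag{4.1}$$

$$64\langle w_j,\dot w_j\rangle=-2\nu\sum_a\frac{\pi_{aj}\zeta_j^2}{\ell_a^2}\big(\pi_{a1}\dot\zeta_1^2+\pi_{a2}\dot\zeta_2^2\big)+\mathcal R_j+O(\|w_j\|^2E^2). \tag{4.2}$$

On the right sides, $\dot\zeta_j$ may be replaced by its linear part. The term $\mathcal R_j$ is a combination, with coefficients smooth in $r$, of products of $\zeta_j\dot\zeta_j$ with $\dot\zeta_1^2$, $\dot\zeta_2^2$ or $\zeta_{j'}\dot\zeta_{j'}$. Its mean over $(\phi_1,\phi_2)$ is zero.

The means of $\dot\zeta_j^2$, $\zeta_j^2\dot\zeta_j^2$ and $\zeta_j^2\dot\zeta_{j'}^2$ are $I_j/2$, $\|w_j\|^2I_j/8$ and $\|w_j\|^2I_{j'}/4$, respectively. Thus the leading part of $2\langle w_j,\dot w_j\rangle/\|w_j\|^2$ has mean

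$$-\frac\nu{128}\sum_a\frac{\pi_{aj}^2I_j+2\pi_{a1}\pi_{a2}I_{j'}}{\ell_a^2}.$$

Inserting Table 1, we find that the mean velocity of $(r,\varrho)$ is $\nu E\,\Phi(r,\varrho)$, where

$$\Phi_1=\frac{\sigma-2r}{401(1-r^2)},\qquad\Phi_2=\frac1{128}\Big(\sigma+\frac{1.805\,\sigma(1+r^2)-15.4\,r}{(1-r^2)^2}\Big).$$

*Step 2: averaging.* The leading parts of $\dot r$ and of $\langle w_j,\dot w_j\rangle/\|w_j\|^2$ are linear in $(I_1,I_2)$. Their coefficients are trigonometric polynomials in $(\phi_1,\phi_2)$, smooth in $r$. Up to sign, the nonconstant terms have frequencies $2\lambda_j$, $4\lambda_j$ or $2\lambda_1\pm2\lambda_2$, none of which vanishes.

A step of small length $t$ keeps $w_j$ nonzero. It changes

- $r$ by $t\dot r=O(tE)$,
- $\phi_j$ by $t\lambda_j+O(tE+t^2)$,
- $\log I_j$ by $2t\langle w_j,\dot w_j\rangle/\|w_j\|^2+O(t^2)=O(tE+t^2)$.

Subtract from $(r,\varrho)$ the primitives of the nonconstant terms along the rotation. This gives a variable $X=(r,\varrho)+O(E)$ such that

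$$X^{k+1}=X^k+\nu t_kE_k\big(\Phi(X^k)+O(E_k)\big)+O(t_k^2). \tag{4.3}$$

*Step 3: a trapping region.* The Jacobian of $\Phi$ at the origin is

$$\begin{pmatrix}-2/401&1/802\\-15.4/128&2.805/256\end{pmatrix}.$$

Its trace and determinant are positive, so both eigenvalues have positive real part. Hence there are a positive definite quadratic form $Q$ and a number $q_0>0$ such that $\langle\nabla Q,\Phi\rangle>0$ on $\{0<Q\le q_0\}$, and such that this set lies in $\{|r|<1/2\}$. Also $r\Phi_1<0$ for $3/5\le|r|\le4/5$. Put

$$U:=\{x:\ |r|<1/2,\ E<\varepsilon,\ w_1\ne0,\ w_2\ne0,\ Q(r,\varrho)>2q_0\}.$$

We claim that, if $\varepsilon$ is small, $k_0$ is large and $x^{k_0}\in U$, then

$$|r^k|\le3/4,\qquad w_1^k,w_2^k\neq0,\qquad Q(X^k)\ge q_0/2\qquad\forall k\ge k_0. \tag{4.4}$$

By (2.5) and (3.2), $E_k\le K\varepsilon$ for all $k\ge k_0$. So (4.3) applies up to the first violation of (4.4), and its individual steps are as small as we wish.

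During a run of indices with $3/5\le|X_1^k|\le4/5$, the drift term decreases $|X_1^k|$. Hence $|X_1^k|$ can increase by at most $K\sum_{k\ge k_0}t_k^2$ during the run. Likewise, during a run with $q_0/4\le Q(X^k)\le q_0$, the value of $Q$ can decrease by at most $K\sum_{k\ge k_0}t_k^2$. This sum is arbitrarily small, which proves (4.4).

*Step 4: divergence.* Suppose that (4.4) holds and that $r^k\to\bar r$. We know that $E_k\to0$, and Lemma 3.5 gives $\sum t_kE_k=\infty$.

We first show that $\sigma^k\to2\bar r$. Otherwise $|\sigma^k-2\bar r|$ exceeds a fixed positive number infinitely often. The field $\Phi$ is bounded and the terms $O(t_k^2)$ are summable. So after each such large index, $\sigma-2\bar r$ keeps its sign and half of that size while $\sum t_qE_q$ grows by a fixed amount. By (4.3), $r$ then moves by a fixed amount, contrary to convergence.

Thus $|\bar r|\le1/2$, and $\Phi_2(X^k)$ tends to

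$$\frac{\bar r}{64}\Big(1+\frac{1.805(1+\bar r^2)-7.7}{(1-\bar r^2)^2}\Big).$$

The factor in parentheses is negative. If $\bar r>0$, then (4.3) gives $\varrho^k\to-\infty$, so $\sigma^k\to-1$. This contradicts $\sigma^k\to2\bar r$. The case $\bar r<0$ is symmetric. If $\bar r=0$, then $X^k\to0$, which contradicts (4.4). Therefore $\{r^k\}$ does not converge. Since $x^{k+1}-x^k\to0$, the cluster set is connected, so it is a nondegenerate segment of $S$.

*Step 5: the starting points.* The first $k_0$ steps define a smooth mapping that fixes the origin. Its derivative there is

$$\prod_{k<k_0}\Big(\mathrm{Id}-\frac{t_kc}{1+\mu}(A^TA)^{-1}M\Big).$$

This matrix is invertible, because the eigenvalues of $(A^TA)^{-1}M$ are purely imaginary or zero. The set $U$ is open, and the origin belongs to its closure. Hence the preimage of $U$ is nonempty and open. □

**Remark 4.3** The results of Section 3 use both skew-symmetry and the existence of an interior solution. We make no claim about the limit when all solutions lie on the boundary, when (A2) fails, or when (VI) contains the additional convex term considered in [1].

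## References

[1] Anh P. N., *An interior proximal method for solving monotone generalized variational inequalities*, East-West J. of Mathematics, 10 (2008) 83-102.

[2] Arora S., Li Z., and Panigrahi A., *Understanding gradient descent on the edge of stability in deep learning*, Proceedings of the International Conference on Machine Learning (2022).

[3] Auslender A., Cominetti R., and Haddou M., *Asymptotic analysis for penalty and barrier methods in convex and linear programming*, Mathematics of Operations Research, 22 (1997) 43-62.

[4] Auslender A., Teboulle M., and Ben-Tiba S., *Interior proximal and multiplier methods based on second order homogeneous kernels*, Mathematics of Operations Research, 24 (1999) 645-668.

[5] Blanc G., Gupta N., Valiant G., and Valiant P., *Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process*, Proceedings of the Conference on Learning Theory (2020).

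[6] Chen Z., and Mazumdar E., *Last-iterate convergence for generalized Frank-Wolfe in monotone variational inequalities*, Advances in Neural Information Processing Systems, 37 (2024).

[7] Fukushima M., *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems*, Mathematical Programming, 53 (1992) 99-110.

[8] Harks T., *Last-iterate convergence of Frank-Wolfe for nonlinear variational inequalities on polytopes*, arXiv:2610.17127 (2026).

[9] Hofbauer J., and Sandholm W. H., *Stable games and their dynamics*, J. of Economic Theory, 144 (2009) 1665-1693.

[10] McLinden L., *An analogue of Moreau's proximation theorem, with application to the nonlinear complementarity problem*, Pacific J. of Mathematics, 88 (1980) 101-161.

[11] Sanders J. A., Verhulst F., and Murdock J., *Averaging Methods in Nonlinear Dynamical Systems*, second edition, Springer, New York (2007).

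[12] Wu J. H., Florian M., and Marcotte P., *A general descent framework for the monotone variational inequality problem*, Mathematical Programming, 61 (1993) 281-300.
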